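# Strategyproof Mean Estimation in High Dimensions Can Require Exponentially More Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents holds a vector in a known compact convex domain and answers one multiple-choice question, and we wish to estimate the mean with small worst-case Euclidean error. When payoffs are affine in these vectors, only some questions can be made truthful. We determine the cost of this restriction as $n\to\infty$. For all $\ell\ge k\ge2$, the ratio between the optimal mean squared error (MSE) with $\ell$ truthful choices and with $k$ unrestricted choices is $\Theta(k/\log \ell)$ in the worst case over domains of all dimensions. For mean absolute error (MAE) it is $\Theta(\sqrt{k/\log\ell})$. Thus $2^{\Theta(k)}$ truthful choices always suffice to match $k$ unrestricted ones, and are sometimes necessary. The lower bound holds for adaptive estimators, with dimension and number of agents polynomial in $k\log\ell$.

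## 1. Introduction

A university that is planning for its incoming class needs more than a head count. It must predict demand for every major, course and residence hall, so each admitted student holds a whole vector of relevant probabilities. Nobody will fill in thousands of numbers, but a student might answer one multiple-choice question. The university can reward accurate answers with a payment that depends on what the student eventually does.

Kahng, Kehne, and Procaccia (2020) studied this problem when each agent holds a single number. Truthful questions are then partitions into intervals, and they showed that randomly shifted intervals are asymptotically optimal among these. For vectors, the restriction looks more serious. A designer with obedient agents can have each one decompose her vector into simple pieces and name a piece. A strategic agent will only pick the choice with the highest expected payoff. This paper asks:

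> "How many choices does a truthful question need in order to be as useful for mean estimation as an arbitrary question with $k$ choices?"

### 1.1. Our Approach and Results

Agent $i$ has a value $p_i$ in a compact convex set $K\subset\mathbb R^d$, and we estimate $\sum_ip_i$ in the Euclidean norm, in the worst case over the values. A question is truthful if its answers are the maximizers of distinct affine payoffs. We compare strategyproof estimators with $\ell$ choices to unrestricted estimators with $k$ choices, allowing both to be randomized and adaptive. Our main result is that, for all $2\le k\le\ell$,

$$\sup_K\ \limsup_{n\to\infty}\ \frac{\text{optimal strategyproof MSE with }\ell\text{ choices}}{\text{optimal unrestricted MSE with }k\text{ choices}}=\Theta\!\left(\frac{k}{\log \ell}\right),\tag{1}$$

where the supremum is over domains of all dimensions. The corresponding ratio for MAE is $\Theta(\sqrt{k/\log\ell})$. In terms of communication, incentives can turn $\log k$ bits per agent into $\Theta(k)$ bits, and for large $n$ they never cost more.

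Section 3 proves the upper bound (Theorem 1) with a nonadaptive estimator built from threshold questions. It also identifies the optimal error of yes/no questions on every domain, up to a constant factor and for large $n$.

Section 4 proves the lower bound (Theorem 2). The hard values are sums of two vectors, one sparse in the standard basis and one sparse in the Hadamard basis. The argument also applies to an explicit polytope with $4d$ vertices (Theorem 3). There, with $n\ge d^5$ agents, an MSE of $O(n)$ takes $O(\log d)$ bits per obedient agent but $\Omega(d^{1/20})$ bits per strategic agent.

The main difficulty is that a truthful question may have far more choices than there are dimensions, so its answer can depend on every coordinate. We handle this with a geometric result (Theorem 4). If a polyhedron has $\ell$ facets and Gaussian measure at least $e^{-L}$, then its Gaussian centroid lies close to the span of only $\mathrm{poly}(L,\log\ell)$ facet normals.

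### 1.2. Related Work

The closest work is that of Kahng et al. (2020), whose model we extend and whose scalar estimator we use as a subroutine. Lambert & Shoham (2009) show that the truthfully elicitable multiple-choice questions are the power diagrams, and Frongillo & Kash (2021) treat general type spaces. Ge et al. (2026) estimate the mean and higher moments of linear utility vectors on the sphere from a few comparisons per voter. Lau & Scarlett (2026) determine the cost of restricting nonadaptive one-bit queries on the line to unions of few intervals. That cost disappears under adaptivity, whereas ours does not.

The communication cost of incentives was studied by Fadel & Segal (2009). Exponential separations are known for combinatorial auctions (Assadi et al., 2020) and for implementing given social choice functions (Dobzinski & Ron, 2021; Rubinstein et al., 2021). In our setting no outcome rule is prescribed, and only the accuracy of an aggregate matters.

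Without incentives, our problem is distributed mean estimation (Suresh et al., 2017), where random rounding to the vertices of a polytope is a known technique (Gandikota et al., 2021). Our Lemma 1 follows the Fisher information method of Barnes et al. (2020). Enclosing ellipsoids like the one in Lemma 4 govern the error of private mean estimation (Edmonds et al., 2020; Nikolov & Tang, 2024).

Finally, Nazarov bounded the Gaussian surface area of a polyhedron with $\ell$ facets by $O(\sqrt{\log \ell})$ (see Klivans et al., 2008). De et al. (2023) bounded the related total convex influence by $O(\log\ell)$ when the polyhedron contains the origin. Our cells can have measure $1/\ell$ and be very thin, so we need a bound relative to their measure. Lemma 5 provides one.

## 2. The Model

A *domain* is a compact convex set $K\subset\mathbb R^d$ with more than one point. Each agent $i\in[n]$ has a value $p_i\in K$. A *question* with $k$ choices is a Borel map $b:K\to[k]$, and an estimator may always use fewer choices than it is allowed. The question is *truthful* if there are affine functions $f_1,\dots,f_k$, no two of which coincide on $K$, such that

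$$b(p)\in\arg\max_j f_j(p)\qquad\text{for all }p\in K.$$

Here $f_j(p)$ is the expected payoff of answer $j$. Distinctness excludes schemes such as a constant payment, which give the agent no reason to answer correctly. Ties may be broken arbitrarily.

If $p$ is a belief over finitely many outcomes, every outcome-contingent payment has an affine expectation, and this is the setting of Lambert & Shoham (2009). Every domain is similar to a set of such beliefs, and similarities preserve the ratios we study. The definition also covers agents with linear utilities who choose from a menu. For $K=[0,1]$ it gives partitions into intervals.

An *estimator* $q$ draws a random seed and asks agents $1,\dots,n$ one question each. A question may depend on the seed and on earlier answers. The output $q(p)$ is any function of the seed and the answers. The estimator is *strategyproof* if, almost surely, all its questions are truthful. Its errors are

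$$\mathsf{mse}(q)=\sup_{p\in K^n}\mathbb E\Big\|q(p)-\sum_ip_i\Big\|^2,\qquad \mathsf{mae}(q)=\sup_{p\in K^n}\mathbb E\Big\|q(p)-\sum_ip_i\Big\|.$$

Let $\mathsf{mse}_k(K,n)$ and $\mathsf{mae}_k(K,n)$ be the infima over estimators with $k$ choices. A superscript $\mathrm{sp}$ restricts the infimum to strategyproof estimators. Since $\mathsf{mae}(q)^2\le\mathsf{mse}(q)$, we prove upper bounds for MSE and lower bounds for MAE.

A *rounding* is a random pair consisting of a question $b$ and a report $r:[k]\to\mathbb R^d$, such that $\mathbb E\,r(b(p))=p$ for all $p\in K$. Its *variance* is $\sup_p\mathbb E\|r(b(p))-p\|^2$. Summing independent roundings gives a nonadaptive estimator whose MSE is at most $n$ times the variance.

Two truthful questions with $k$ and $k'$ choices can be asked together as one truthful question with $kk'$ choices. Indeed, the payoffs $f_j+\lambda f'_{j'}$ are distinct for all but finitely many $\lambda>0$. Averaging $t$ independent copies of a truthful rounding therefore divides its variance by $t$ and uses $k^t$ choices.

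Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathrm{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$, and $\Pi_U$ is the orthogonal projection onto $U$. All implied constants are universal.

## 3. Guarantees for Every Domain

Define
$$\Gamma(K)=\max_P\ \operatorname{tr}\big(\operatorname{Cov}(P)^{1/2}\big),$$
where $P$ ranges over probability distributions on $K$.

**Theorem 1.** *Let $K$ be a domain and $2\le k\le\ell$. For all $n\ge n_0(K,k)$, there is a nonadaptive strategyproof estimator $q$ with $\ell$ choices such that*
$$\mathsf{mse}(q)=O\!\left(\frac{k}{\log\ell}\right)\cdot\mathsf{mae}_k(K,n)^2 .$$
*Moreover, for $n\ge n_0(K,2)$, the optimal MSE and squared MAE with two choices are $\Theta(n\Gamma(K)^2)$, with or without strategyproofness.*

We first prove lower bounds for unrestricted estimators and then construct a truthful rounding. The first lemma will be used again in Section 4. Given jointly distributed random vectors $X\in K$ and $g\in\mathbb R^d$, define the *information* of a question by

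$$\mathcal I(b)=\sum_j\frac{\big\|\mathbb E[g\,\mathbf 1_{b(X)=j}]\big\|^2}{\Pr[b(X)=j]},$$

omitting answers of probability zero.

**Lemma 1.** *Suppose that $\mathbb Eg=0$, $\|g\|\le B$, and $\tau:=\mathbb E\langle g,X\rangle>0$. Let $\Pi$ be an orthogonal projection with $\Pi g=g$. If every question asked by $q$ has $\mathcal I(b)\le J$, then*
$$\mathsf{mae}(q)\ge\Omega\!\left(\frac{n\tau}{\sqrt{nJ+d^2B^2}}\right)-\sqrt{2n\operatorname{Var}(\Pi X)}.$$

*Proof.* Let $a=1/(2B\sqrt d)$. For $\vartheta\in[-a,a]^d$, let $P_\vartheta$ be the law of $X$ after reweighting by $1+\langle\vartheta,g\rangle\in[\frac12,\frac32]$. Let $\psi(\vartheta)$ be the mean of $\Pi X$ under $P_\vartheta$. The map $\psi$ is affine and has divergence $\tau$. If the values are drawn independently from $P_\vartheta$, then

$$\mathbb E\|\Pi q(p)/n-\psi(\vartheta)\|\le\eta:=\frac{\mathsf{mae}(q)+\sqrt{2n\operatorname{Var}(\Pi X)}}{n}.$$

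We convert this to a second moment bound by the median trick (see Hsu & Sabato, 2016). Run $q$ independently on five groups of $n$ agents. Among the five resulting estimates of $\psi(\vartheta)$, let $\hat\psi$ be the one that is the center of the smallest ball containing three of them. If three estimates are within $t$ of $\psi(\vartheta)$, this ball has radius at most $2t$ and contains one of those three. Hence $\Pr[\|\hat\psi-\psi(\vartheta)\|>3t]\le10(\eta/t)^3$, and so $\mathbb E\|\hat\psi-\psi(\vartheta)\|^2=O(\eta^2)$.

Next we apply the van Trees argument (Gill & Levit, 1995). Draw $\vartheta$ with density proportional to $\prod_i\cos^2(\pi\vartheta_i/2a)$. Let $Z$ be the gradient in $\vartheta$ of the log joint density of $\vartheta$ and the $5n$ answers, given the seeds. Integration by parts gives $\mathbb E\langle\hat\psi-\psi(\vartheta),Z\rangle=\tau$.

The prior contributes to $Z$ a term with second moment $d\pi^2/a^2=4\pi^2d^2B^2$. Answer $j$ to question $b$ contributes $\mathbb E[g\mathbf 1_{b(X)=j}]/P_\vartheta(b=j)$. Given $\vartheta$, the seeds and the earlier answers, this term has mean zero and second moment at most $2J$. The terms are therefore orthogonal, and Cauchy–Schwarz yields $\tau^2\le O(\eta^2)(10nJ+4\pi^2d^2B^2)$. □

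For the rest of the section, fix $K$ and $k$ and put
$$\alpha=\liminf_{n\to\infty}\ \mathsf{mae}_k(K,n)/\sqrt n .$$
Pick any $z_0\in K$. For $j\ge1$, let $z_j$ be a point of $K$ farthest from the affine hull $F_{j-1}$ of $z_0,\dots,z_{j-1}$, and let $h_j$ be its distance from $F_{j-1}$. Then $h_1>0$ and $h_1\ge h_2\ge\cdots$.

**Lemma 2.** *We have $h_1=O(k\alpha)$, $h_2=O(\sqrt k\,\alpha)$, and $h_j=O((k/j)^{1/3}\alpha)$ for $3\le j\le k$. In particular, $\alpha>0$.*

*Proof.* Fix $j\le k$ with $h_j>0$, and let $s=\min\{j,3\}$ and $m=\lfloor j/s\rfloor$. Draw $l\in[m]$ and $t_1,\dots,t_s\in[\frac16,\frac13]$ uniformly and independently, and set
$$X=z_0+\sum_{i=1}^st_i\,(z_{s(l-1)+i}-z_0)\in K.$$

Let $\varepsilon=\frac1{12}(m/2k)^{1/s}$. We claim that every ball of radius $\varepsilon h_j$ contains $X$ with probability at most $1/(2k)$. A point with index $l$ is at distance at least $h_j/6$ from $F_{sl-1}$, which contains all points with smaller indices. So the ball is compatible with at most one $l$. Looking along the Gram–Schmidt directions in reverse order, the ball confines each of $t_s,\dots,t_1$, given those already considered, to an interval of length $2\varepsilon$. Its probability is thus at most $(12\varepsilon)^s/m=1/(2k)$.

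Draw the values independently from the law of $X$, and run any estimator $q$ with $k$ choices. Given the seed and all answers, the values remain independent, each conditioned on its own answer. Let $p'$ be a conditionally independent copy of $p$. Then $\mathbb E\|\sum_i(p_i-p_i')\|\le2\,\mathsf{mae}(q)$.

By the claim, each of the $k$ possible answers of agent $i$ contributes at most $1/(2k)$ to $\Pr[\|p_i-p_i'\|\le\varepsilon h_j]$. So the number $N$ of agents with $\|p_i-p_i'\|>\varepsilon h_j$ has mean at least $n/2$. The differences $p_i-p_i'$ are conditionally independent and symmetric. The Khintchine–Kahane inequality for random signs, $\mathbb E\|\sum_i\pm x_i\|=\Omega\big((\sum_i\|x_i\|^2)^{1/2}\big)$, now gives
$$\mathsf{mae}(q)=\Omega\big(\varepsilon h_j\,\mathbb E\sqrt N\big)=\Omega(\varepsilon h_j\sqrt n),$$
where we used $\sqrt N\ge N/\sqrt n$. Hence $h_j=O((k/m)^{1/s}\alpha)$. □

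**Lemma 3.** *Let $X$ be a random point of $K$ whose covariance has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, padded with zeros. Then $\sigma_1=O(k\alpha)$ and $\sum_{i\ge2}\sigma_i=O(\sqrt k\,\alpha)$.*

*Proof.* Since $X$ is always within $h_j$ of a flat of dimension at most $j-1$, we have $\sum_{i\ge j}\sigma_i^2\le h_j^2$. Thus $\sigma_1\le h_1$ and $\sigma_2,\dots,\sigma_5\le h_2$. For $6\le i\le k$, taking $j=\lceil i/2\rceil$ gives $\sigma_i\le h_j\sqrt{2/i}=O(k^{1/3}i^{-5/6}\alpha)$. By Lemma 2, we conclude that $\sigma_1=O(k\alpha)$ and
$$\sum_{i=2}^k\sigma_i=O(\sqrt k\,\alpha).\tag{2}$$

It remains to bound $\tau=\sum_{i>k}\sigma_i$, which we may assume is positive. Let $u_i$ be orthonormal eigenvectors, and define
$$g=\sum_{i>k,\ \sigma_i>0}\sigma_i^{-1}\langle X-\mathbb EX,u_i\rangle u_i .$$
Let $\Pi$ project onto the span of the $u_i$ in this sum. Then $g$ is bounded, $\mathbb E\langle g,X\rangle=\tau$, and $\operatorname{Var}(\Pi X)\le\sigma_k\tau$.

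For each unit vector $v$ we have $\mathbb E\langle v,g\rangle^2\le1$. By Cauchy–Schwarz, every question with $k$ choices has $\mathcal I(b)\le k$. Letting $n\to\infty$ in Lemma 1 gives $\alpha\ge\Omega(\tau/\sqrt k)-\sqrt{2\sigma_k\tau}$, so $\tau=O(\sqrt k\,\alpha+k\sigma_k)$. Finally, $k\sigma_k\le2\sum_{i=2}^k\sigma_i$, which is bounded by (2). □

**Lemma 4.** *Every domain $K$ has a truthful rounding with two choices and variance $O(\Gamma(K)^2)$.*

*Proof.* For small $\varepsilon>0$, choose a distribution on $K$ whose covariance $\Sigma$ maximizes the trace of $A=(\Sigma+\varepsilon I)^{1/2}$. Let $z$ be its mean, and let $R=\operatorname{tr}A\le2\Gamma(K)$. Mixing in a point mass at $p\in K$ with weight $t$ changes $\Sigma$ by $t((p-z)(p-z)^\top-\Sigma)+O(t^2)$. By optimality,
$$(p-z)^\top A^{-1}(p-z)\le\operatorname{tr}(A^{-1}\Sigma)\le R .$$
Hence $w=(RA)^{-1/2}(p-z)$ has norm at most $1$ for all $p\in K$.

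Draw a standard Gaussian vector $G$ and an independent threshold $T$ with density $e^{-|t|}/2$. Ask the truthful question "Is $\langle G,w\rangle>T$?" and report
$$z+2e^{|T|}\big(\mathbf 1_{\langle G,w\rangle>T}-\mathbf 1_{0>T}\big)(RA)^{1/2}G .$$
Averaging over $T$ gives $z+\langle G,w\rangle(RA)^{1/2}G$, whose mean is $p$. The variance is at most $2R\,\mathbb E[e^{|\langle G,w\rangle|}G^\top AG]$. This is $O(R^2)$ by Cauchy–Schwarz, since $\mathbb E(G^\top AG)^2\le3R^2$. □

*Proof of Theorem 1.* We construct a truthful rounding with $k$ choices and variance $O(k\alpha^2/\log k)$. If $k<8$, then $\Gamma(K)=O(\alpha)$ by Lemma 3, and Lemma 4 suffices.

Suppose $k\ge8$. The component of $p$ along $z_1-z_0$ lies in an interval of length $2h_1$. Round it with $k_1=\lfloor k^{2/3}\rfloor$ randomly shifted intervals. On $[0,1]$ this is a truthful rounding with variance at most $1/(4(k_1-1)^2)$ (Kahng et al., 2020, proof of Lemma 1). Here its variance is therefore $O(h_1^2k^{-4/3})=O(k^{2/3}\alpha^2)$.

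The remaining component lies in the projection $K'$ of $K$ orthogonal to $z_1-z_0$. If $K'$ is a point, nothing more is needed. Otherwise, note that projecting a distribution does not increase any $\sigma_i$, and that $K'$ lies in a ball of radius $h_2$. Lemmas 2 and 3 give $\Gamma(K')=O(\sqrt k\,\alpha)$. Average $\lfloor\frac13\log_2k\rfloor$ copies of the rounding of Lemma 4 for $K'$. Together, the two components use at most $k$ choices and have variance $O(k\alpha^2/\log k)$.

Averaging $\lfloor\log\ell/\log k\rfloor$ copies of this rounding gives at most $\ell$ choices and variance $O(k\alpha^2/\log\ell)$. The first claim follows because $\mathsf{mae}_k(K,n)^2\ge n\alpha^2/2$ for large $n$. For $k=2$, Lemma 3 gives $\mathsf{mae}_2(K,n)^2=\Omega(n\Gamma(K)^2)$ for large $n$, and Lemma 4 gives the matching strategyproof upper bound. □

## 4. An Exponential Separation

The estimator of Theorem 1 spends its extra choices mostly on repeating a yes/no question. We now show that on some domains no strategyproof estimator does better by more than a constant factor.

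**Theorem 2.** *For all $2\le k\le\ell$, there is a domain $K$ of dimension $d=O((k\log\ell)^{10})$ such that, for all $n\ge d^5$,*
$$\mathsf{mae}^{\mathrm{sp}}_\ell(K,n)^2=\Omega\!\left(\frac k{\log\ell}\right)\cdot\mathsf{mse}_k(K,n).$$

Theorems 1 and 2 together imply (1) and its analogue for MAE.

The same argument gives a simple explicit example. For $d$ a power of two, let $H$ be the orthogonal Hadamard matrix, with entries $\pm1/\sqrt d$. Let $Q_d$ be the convex hull of the $4d$ vectors $\pm e_i$ and $\pm He_i$.

**Theorem 3.** *For all $n$ we have $\mathsf{mse}_{4d}(Q_d,n)\le n$. There is a universal $c_0>0$ such that, if $n\ge d^5$, $\ell\ge2$ and $\ln(\ell d)\le c_0d^{1/10}$, then*
$$\mathsf{mae}^{\mathrm{sp}}_\ell(Q_d,n)^2=\Omega\!\left(\frac{n\,d^{1/10}}{\log^2(\ell d)}\right).$$

Section 4.1 develops the geometric tool behind both theorems, and Section 4.2 proves them.

### 4.1. Centroids of Polyhedra

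Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. The *centroid* of a set $C$ is the mean of $\gamma$ conditioned on $C$.

**Theorem 4.** *Let $\ell\ge2$ and $L\ge1$. Let $C\subseteq\mathbb R^N$ be an intersection of at most $\ell$ halfspaces with $\gamma(C)\ge e^{-L}$, and let $\mu$ be its centroid. Then $\|\mu\|\le\sqrt{2L}$. Moreover, for each $\varepsilon\in(0,1]$, the point $\mu$ is within distance $\varepsilon$ of the span of $O(L^2\log^2\ell/\varepsilon^2)$ of the normals of the halfspaces.*

Discard redundant constraints and write $C=\{x:\langle a_i,x\rangle\le t_i\ \forall i\}$ with $\|a_i\|=1$. Let $\nu$ be $\gamma$ conditioned on $C$. By Jensen's inequality, every $\nu$-integrable $F$ satisfies
$$\mathbb E_\nu F\le L+\ln\mathbb E_\gamma[\mathbf 1_Ce^F].\tag{3}$$
Taking $F(x)=\langle\mu,x\rangle$ gives $\|\mu\|^2\le L+\|\mu\|^2/2$, which is the first assertion.

Let $\nu_i$ be surface measure on facet $i$, weighted by the density of $\nu$, and let $\lambda_i$ be its total mass. For any Lipschitz vector field $w$, the divergence theorem gives
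$$\mathbb E_\nu[\operatorname{div}w-\langle x,w\rangle]=\sum_i\int\langle a_i,w\rangle\,d\nu_i.\tag{4}$$
Applying this to constant fields yields $\mu=-\sum_i\lambda_ia_i$.

We would like to sparsify this sum by sampling, but $\sum_i\lambda_i$ can be exponential in $L$, as it is for a thin slab. The remedy is to weight each facet by its distance $\Delta_i=t_i-\langle a_i,\mu\rangle>0$ from the centroid.

**Lemma 5.** *Under the assumptions of Theorem 4, $\sum_i\lambda_i\Delta_i\le320\,L\ln(4\ell)$.*

*Proof.* Let $\delta=1/(80\ln(4\ell))$, and shrink $C$ about its centroid to obtain
$$C'=\mu+(1-\delta)(C-\mu)=\{x:\langle a_i,x\rangle\le t_i-\delta\Delta_i\ \forall i\}.$$
For $x\in\mathbb R^N$, let $x'$ be the nearest point of $C'$, and put $w(x)=x-x'$. Let $U=U(x)$ be the span of the normals of the constraints of $C'$ that are tight at $x'$, and let $R(x)=\dim U$.

The field $w$ is Lipschitz and monotone, and $w(x)\in U$. On the set of points projecting to the relative interior of a given face, $x'$ is the projection of $x$ onto the affine hull of that face. So the derivative of $w$ is $\Pi_U$ almost everywhere. On facet $i$ of $C$ we have $\langle a_i,w\rangle\ge\delta\Delta_i$, and (4) gives
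$$\delta\sum_i\lambda_i\Delta_i\le\mathbb E_\nu[R-\langle x,w\rangle].\tag{5}$$
We bound the right-hand side in three steps.

First, we bound $w$. For $x\in C$, the point $x-\delta(x-\mu)$ lies in $C'$, so optimality of $x'$ gives $\langle w,w-\delta(x-\mu)\rangle\le0$. Put $\beta(x)=\|\Pi_Ux\|+\|\mu\|$. Since $w\in U$, we obtain $\|w\|\le\delta\beta$, and hence
$$|\langle x,w\rangle|+\tfrac12\|w\|^2\le2\delta\beta^2\qquad(x\in C).\tag{6}$$

Second, we bound $\beta$ in terms of $R$. The normals span at most $\ell^j$ subspaces of dimension $j$. For each fixed such subspace $E$, we have $\mathbb E_\gamma e^{\|\Pi_Ex\|^2/4}=2^{j/2}$. Therefore
$$\mathbb E_\gamma\exp\big(\tfrac14\|\Pi_Ux\|^2-R\ln(4\ell)\big)\le\sum_{j\ge0}(\sqrt2/4)^j\le2 .$$
By (3), $\mathbb E_\nu\|\Pi_Ux\|^2\le8L+4\ln(4\ell)\,\mathbb E_\nu R$. Thus $\mathbb E_\nu\beta^2\le20L+8\ln(4\ell)\,\mathbb E_\nu R$. Since $\ln(4\ell)\ge2$, the choice of $\delta$ gives
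$$2\delta\,\mathbb E_\nu\beta^2\le L/4+\mathbb E_\nu R/5.\tag{7}$$

Third, we bound $R$ in terms of $w$. The map $x\mapsto x+w(x)$ is injective because $w$ is monotone, and its Jacobian determinant is $2^R$ almost everywhere. Changing variables gives
$$\mathbb E_\gamma\big[2^Re^{-\langle x,w\rangle-\|w\|^2/2}\big]\le1 .$$
Combining this with (3), (6) and (7) yields $(\ln2)\,\mathbb E_\nu R\le\frac54L+\frac15\mathbb E_\nu R$, so $\mathbb E_\nu R\le3L$. The right-hand side of (5) is therefore at most $3L+L/4+3L/5\le4L$. □

*Proof of Theorem 4.* We first set aside the directions in which $C$ is thin. Starting from $E=\{0\}$, as long as some $i$ has $\|\Pi_{E^\perp}a_i\|>3\Delta_i$, enlarge $E$ by $a_i$. Renumber so that the selected indices are $1,\dots,s$, in order.

Let $Y_i=(t_i-\langle a_i,x\rangle)/\Delta_i$. These variables are nonnegative on $C$ and have mean $1$ under $\nu$. Under $\gamma$, for $i\le s$, the law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ is Gaussian with standard deviation greater than $3$. Its density is thus at most $1/(3\sqrt{2\pi})<e^{-2}$. It follows that $\mathbb E_\gamma[\mathbf 1_Ce^{-Y_1-\dots-Y_s}]\le e^{-2s}$. By (3), $-s\le L-2s$, so $s\le L$.

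Now let $a_i'=\Pi_{E^\perp}a_i$. Then $-\Pi_{E^\perp}\mu=\sum_i\lambda_ia_i'$, and Lemma 5 gives
$$A:=\sum_i\lambda_i\|a_i'\|\le3\sum_i\lambda_i\Delta_i=O(L\log\ell).$$
If $A=0$, then $\mu\in E$. Otherwise we use Maurey's sampling argument (Pisier, 1981). Consider the random vector that equals $Aa_i'/\|a_i'\|$ with probability $\lambda_i\|a_i'\|/A$. It has mean $-\Pi_{E^\perp}\mu$ and norm $A$. So some average of $\lceil A^2/\varepsilon^2\rceil$ samples is within $\varepsilon$ of this mean. The sampled normals, together with $a_1,\dots,a_s$, span the required subspace. □

### 4.2. A Hard Domain

Let $\kappa\le d$ be powers of two, and put $\rho=1/\kappa$ and $m=\rho d$. Split each $y\in\mathbb R^d$ into $m$ blocks $y^{(1)},\dots,y^{(m)}$ of $\kappa$ coordinates. Define
$$K_0=\Big\{y:\sum_{j=1}^m\|y^{(j)}\|_1^3\le50m\Big\},\qquad K_{d,\rho}=K_0+HK_0 .$$
The set $K_{d,\rho}$ is an origin-symmetric domain with nonempty interior. The next two lemmas compare obedient and strategic agents on it.

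**Lemma 6.** *For all $n$, we have $\mathsf{mse}_{\kappa+1}(K_{d,\rho},n)=O(n\rho^2d^2)$.*

*Proof.* We first round a vector $y\in K_0$. The seed specifies a uniform block $j$, a uniform sign $\xi$, and a threshold $T\ge0$ with density $(1+t)^{-2}$. If $\|y^{(j)}\|_1>T$, the agent uses a further random number from the seed to select a coordinate $i$ of block $j$ with probability $|y_i|/\|y^{(j)}\|_1$. She answers $i$ if $y_i$ has sign $\xi$. In all other cases she answers "none."

Report $2m(1+T)^2\xi e_i$ for answer $i$, and $0$ for "none." This uses $\kappa+1$ choices and has mean $y$. Its second moment is
$$2m\sum_j\int_0^{\|y^{(j)}\|_1}(1+t)^2\,dt=O(m^2).$$

For $p\in K_{d,\rho}$, write $p=y_1+Hy_2$ with $y_1,y_2\in K_0$ and $\|y_1\|^2+\|y_2\|^2$ minimal. A fair coin decides whether to round $y_1$ or $y_2$. The report is then multiplied by $2$ or $2H$, respectively. □

**Lemma 7.** *There is a universal $c_0>0$ such that, if $\ell\ge2$, $n\ge d^5$ and*
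$$\Lambda:=\ln(\ell d)\le c_0\,\rho\,d^{1/10},\tag{8}$$
*then $\mathsf{mae}^{\mathrm{sp}}_\ell(K_{d,\rho},n)^2=\Omega(n\rho d^2/\Lambda)$.*

Until Lemma 7 is proved, assume (8) and put $L=14\Lambda$. By taking $c_0$ small, we ensure that $d$ exceeds any desired constant, that $\rho\ge d^{-1/10}$, and that $L\le d^{1/10}$.

We will apply Lemma 1 to a truncation of the following pair $(x,g)$. Let $D_1,D_2$ be diagonal matrices with independent Bernoulli$(\rho)$ entries, and define the projections $S_1=D_1$ and $S_2=HD_2H^\top$. Let $\theta=(\theta_1,\theta_2)$ be an independent standard Gaussian vector in $\mathbb R^{2d}$. Set
$$x=S_1\theta_1+S_2\theta_2,\qquad g=\rho x-S_1S_2\theta_2 .$$
Thus $x=V\theta$ and $g=M\theta$, where $V=[S_1,\ S_2]$ and $M=[\rho S_1,\ (\rho I-S_1)S_2]$. Both matrices have norm at most $\sqrt2$. The vector $g$ is chosen so that
$$MV^\top=\rho^2I-W,\qquad\text{where } W=(S_1-\rho I)(S_2-\rho I).\tag{9}$$
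Since $\mathbb EW=0$, we have $\mathbb E\langle g,x\rangle=\rho^2d$.

To see the purpose of (9), note that a linear test $\langle u,x\rangle$ examines $\theta$ in the direction $V^\top u$. Its covariance with $g$, given $S_1$ and $S_2$, is $\rho^2u-Wu$, in which the terms of order $\rho$ have canceled. The next lemma shows that $Wu$ is small in any fixed direction. Theorem 4 will then extend the cancellation from one test to a whole polyhedron.

**Lemma 8.** *For fixed unit vectors $u,v\in\mathbb R^d$, with probability at least $1-5d\,e^{-\rho^2\sqrt d/32}$,*
$$\|V^\top u\|\ge\sqrt\rho/2\qquad\text{and}\qquad|v^\top Wu|\le\rho^2/2 .$$

*Proof.* Let $\hat u=H^\top u$. The $2d$ numbers $u_i^2$ and $\hat u_j^2$ sum to $2$. The quantity $\|V^\top u\|^2$ is the sum of a random subset of them, each included independently with probability $\rho$.

Call one of these numbers *heavy* if it exceeds $2/\sqrt d$. We bound the heavy mass by an uncertainty principle in the style of Donoho & Stark (1989). Each basis has at most $\sqrt d/2$ heavy indices, so the corresponding submatrix of $H$ has Frobenius norm at most $1/2$. The Gram matrix of the heavy vectors $e_i$ and $He_j$ then has norm at most $3/2$. Hence the heavy numbers sum to at most $3/2$, and the others sum to at least $1/2$. The Chernoff bound for the latter gives $\Pr[\|V^\top u\|^2<\rho/4]\le e^{-\rho\sqrt d/32}$.

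For the second inequality, let $y=H^\top(D_1-\rho I)v$, so that $v^\top Wu=\sum_jy_j\hat u_j((D_2)_{jj}-\rho)$. By Hoeffding's inequality, $\|y\|_\infty\le t/\sqrt d$ except with probability $2de^{-2t^2}$. Given such a $D_1$, a second application gives $|v^\top Wu|\le t^2/\sqrt d$ except with probability $2e^{-2t^2}$. Take $t^2=\rho^2\sqrt d/2$. □

Call a Borel set $A\subseteq\mathbb R^d$ a *cell* if there are at most $\ell$ pairs $(a_i,t_i)$, with $a_i\ne0$, such that
$$\{y:\langle a_i,y\rangle<t_i\ \forall i\}\subseteq A\subseteq\{y:\langle a_i,y\rangle\le t_i\ \forall i\}.$$

**Lemma 9.** *Under (8), every cell $A$ satisfies*
$$\big\|\mathbb E[g\mathbf 1_{x\in A}]\big\|\le O(\rho^{3/2}\sqrt\Lambda)\Pr[x\in A]+2e^{-L/2}.$$

*Proof.* Fix a unit vector $v$. Let $s=O(\Lambda^4/\rho^3)$ be a positive integer bounding the number of normals in Theorem 4 for $\varepsilon=\rho^{3/2}$. At most $\ell^s$ nonzero subspaces are spanned by $s$ or fewer of the $a_i$. In each, choose a $(\sqrt\rho/8)$-net of the unit sphere with at most $(24/\sqrt\rho)^s\le d^s$ points.

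Let $\mathcal G$ be the event that the conclusion of Lemma 8 holds for $v$ and every net point. By (8), $s\Lambda=O(c_0^5\rho^2\sqrt d)$. For small $c_0$, a union bound therefore gives
$$\Pr[\mathcal G^c]\le5d\,e^{s\Lambda-\rho^2\sqrt d/32}\le e^{-L}.$$
On $\mathcal G$, approximation by net points shows that every $u$ in any of these subspaces satisfies
$$\|V^\top u\|\ge\tfrac14\sqrt\rho\,\|u\|,\qquad|v^\top Wu|\le\rho^2\|u\|.\tag{10}$$

Condition on $S_1,S_2$ for which $\mathcal G$ holds. By (10), each $V^\top a_i$ is nonzero. Up to a null set, the event $x\in A$ is then the event that $\theta$ lies in the polyhedron $C=\{\theta:\langle V^\top a_i,\theta\rangle\le t_i\ \forall i\}$.

Suppose that $\gamma(C)\ge e^{-L}$, and project the centroid $\mu$ of $C$ onto the span provided by Theorem 4. This gives $\mu=V^\top u+z$, where $u$ lies in one of our subspaces, $\|V^\top u\|\le\sqrt{2L}$, and $\|z\|\le\rho^{3/2}$. By (10), $\|u\|\le4\sqrt{2L/\rho}$. Using (9) and (10),
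$$\mathbb E[\langle v,g\rangle\mid S_1,S_2,\ x\in A]=v^\top M\mu=\rho^2\langle v,u\rangle-v^\top Wu+v^\top Mz\le O(\rho^{3/2}\sqrt\Lambda).$$

The part of the event $x\in A$ on which $\mathcal G$ fails or $\gamma(C)<e^{-L}$ has probability at most $2e^{-L}$. Since $\mathbb E\langle v,g\rangle^2\le2$, it contributes at most $2e^{-L/2}$ by Cauchy–Schwarz. The lemma follows because $v$ was arbitrary. □

*Proof of Lemma 7.* We first truncate $(x,g)$. Let $\mathcal E$ be the event that $x\in K_{d,\rho}$ and $\|g\|\le d$. We claim that $\Pr[\mathcal E^c]\le e^{-L}$.

The $\ell_1$ norms $Y_1,\dots,Y_m$ of the blocks of $D_1\theta_1$ are independent and satisfy $\mathbb Ee^{Y_j}\le(1+2\rho)^\kappa\le e^2$. Hence $\mathbb EY_j^3\le6e^2<45$ and $\Pr[\max_jY_j>m^{1/7}]\le me^{2-m^{1/7}}$. Applying Hoeffding's inequality to the variables $\min\{Y_j,m^{1/7}\}^3$ gives
$$\Pr[D_1\theta_1\notin K_0]\le me^{2-m^{1/7}}+e^{-50m^{1/7}}.$$
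The same bound holds for $D_2H^\top\theta_2$. Also, $\Pr[\|g\|>d]\le\Pr[\|\theta\|^2>d^2/2]\le2^de^{-d^2/8}$. The claim follows because $m^{1/7}\ge d^{9/70}$, $L\le d^{1/10}$, and $d$ is large.

Put $X=x\mathbf 1_{\mathcal E}$ and $\tilde g=g\mathbf 1_{\mathcal E}$. The symmetry $\theta\mapsto-\theta$ gives $\mathbb E\tilde g=0$, and $\operatorname{Var}(X)\le\mathbb E\|x\|^2=2\rho d$. Since $|\langle g,x\rangle|\le2\|\theta\|^2$, Cauchy–Schwarz gives
$$\tau=\mathbb E\langle\tilde g,X\rangle\ge\rho^2d-O(de^{-L/2})\ge\rho^2d/2 .$$

Next we bound the information, with respect to $(X,\tilde g)$, of a truthful question $b$ with at most $\ell$ choices. Extend $b$ to $\mathbb R^d$ by choosing a maximizer of its payoffs. Because the payoffs are distinct, each nonempty set $b^{-1}(j)$ is a cell. Let $\omega_j=\Pr[b(X)=j]$, so that $\Pr[b(x)=j]\le\omega_j+e^{-L}$. Lemma 9, together with Cauchy–Schwarz on $\mathcal E^c$, yields
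$$\big\|\mathbb E[\tilde g\mathbf 1_{b(X)=j}]\big\|\le O(\rho^{3/2}\sqrt\Lambda)\,\omega_j+O(e^{-L/2}).$$

If $\omega_j\ge d^2e^{-L/2}$, the second term is absorbed by the first. Such answers contribute $O(\rho^3\Lambda)$ in total to $\mathcal I(b)$. Every other answer contributes at most $d^2\omega_j$, because $\|\tilde g\|\le d$. Their total is at most $\ell d^4e^{-L/2}\le d^{-3}\le\rho^3$. Thus $\mathcal I(b)=O(\rho^3\Lambda)$.

Apply Lemma 1 with $B=d$ and $\Pi=I$. Since $n\rho^3\Lambda\ge d^4$, every strategyproof estimator with $\ell$ choices satisfies
$$\mathsf{mae}(q)\ge\Omega\big(\sqrt{n\rho d^2/\Lambda}\big)-2\sqrt{n\rho d}.$$
The last term is negligible, as $\Lambda\le d^{1/10}$ and $d$ is large. □

*Proof of Theorem 2.* Let $\kappa$ be the largest power of two that is at most $k-1$, so that $\kappa\ge k/2$. Let $d$ be the least power of two that is at least $(C_1k\ln\ell)^{10}$, for a large constant $C_1$. Since $k\le\ell$, we have $\Lambda\le(22+15\ln C_1)\ln\ell$, whereas $\rho d^{1/10}\ge C_1\ln\ell$. So (8) holds. By Lemmas 6 and 7, the ratio of the two errors on $K_{d,\rho}$ is $\Omega(1/(\rho\Lambda))=\Omega(k/\log\ell)$. □

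*Proof of Theorem 3.* An obedient agent can write her value as a convex combination of the $4d$ unit vectors that define $Q_d$ and name a random one. This rounding has variance at most $1$.

For the lower bound, let $\kappa$ be the largest power of two that is at most $c_0d^{1/10}/\Lambda$, so that (8) holds. By Hölder's inequality, $\|y\|_1\le4m$ on $K_0$, and hence $K_{d,\rho}\subseteq8m\,Q_d$. A strategyproof estimator for $Q_d$ restricts to one for $K_{d,\rho}/(8m)$, since this set has nonempty interior. By Lemma 7, its squared MAE is
$$\Omega\!\left(\frac{n\rho d^2}{\Lambda m^2}\right)=\Omega\!\left(\frac{n\kappa}{\Lambda}\right)=\Omega\!\left(\frac{nd^{1/10}}{\Lambda^2}\right).\qquad\square$$

## 5. Discussion

The lower bound uses truthfulness only to ensure that each answer corresponds to a cell. It therefore also applies when each agent in turn faces a tree of truthful follow-up questions with at most $\ell$ leaves. It does require payoffs to be affine in $p_i$. If $p_i$ only summarizes a richer belief, and the designer may ask about that belief, then more questions become available and our lower bound does not cover them.

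Several questions remain open. We have not optimized the exponents in Theorems 2 and 3, and we do not know the least dimension in which the gap $k/\log k$ appears. Theorem 1 compares the two kinds of estimators only for large $n$, and smaller populations may behave differently. Finally, $\Gamma(K)$ characterizes the error of yes/no questions. A similar characterization for every number of choices would tell a designer how much strategyproofness costs on the particular domain at hand.
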